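\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Near-Optimal Distributed Spectrum Access under Dependent Fading: Worst-Case Sensing Overhead Is the Shared Entropy, up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a dense ad-hoc network, $N$ links compete for $N$ time-frequency blocks, and the best allocation changes whenever the channels fade. For general channels, the known guarantees for carrier-sensing auctions need a number of rounds polynomial in $N$. We show that the cost of staying near the optimum is bounded by the dependence between the links. We consider synchronized links in one collision domain, each of which knows its own current, bounded Quality of Service (QoS) on every block. We give a protocol whose expected QoS per link, averaged over $T$ epochs, is within $\eps$ of the centralized optimum recomputed in every epoch. It uses $(1+h)\,\mathrm{poly}(1/\eps,\ln N)$ sensing rounds per epoch in three settings. If the links are independent given a hidden environment with $m$ states and entropy $\bar H$, then $h=\bar H+mN/T$, with no knowledge of the fading laws. For an arbitrary fixed joint law, $h$ is its dual total correlation, provided that the law is known or $T$ is large enough. If the links are independent with unknown laws that change $S$ times in total, then $h=(N+S)/T$. The protocol runs in polynomial time in the last setting, while the first two allow unbounded local computation. For small constant $\eps$ and $h\le N$, each term of $h$ is necessary in the worst case, up to polylogarithmic factors.
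\end{abstract}

\section{Introduction}
Device-to-device links that share an unlicensed band must divide it without a controller. Carrier sensing makes this possible. A link can encode a bid in its back-off, and the medium then selects the highest bidder. This leads to distributed auctions that reach the optimal allocation without collecting Channel State Information (CSI) anywhere~\cite{NL,ZBLN}.

Boyarski, Wang and Leshem~\cite{BWL} developed this approach for dense networks. They bound the length of the auction by $O(N^3)$ iterations for $N$ links, and they analyze regret against the best \emph{fixed} allocation. Their practical protocol has a more demanding goal. It uses epochs of about one coherence time, gives the auction a small part of each epoch, and carries the bids over from one epoch to the next. In simulations with multipath fading and common external interferers, it stays close to the Hungarian algorithm applied to the true channel states. Their theory does not cover this benchmark. Indeed, if the channels are redrawn in every epoch, the previous allocation may be of little use, and there is no time for a full auction.

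This raises the question that we study. \emph{How much carrier sensing per coherence interval is needed to stay near the instantaneous optimum?} For arbitrary channels, nearly $N$ rounds are necessary. We show that the answer is otherwise controlled by the randomness that the links \emph{share}. Private fading costs only a polylogarithmic number of rounds once the network has adapted to its law. This holds however strong and heterogeneous the fading is. A common interference environment costs a polylogarithmic number of rounds per bit of entropy, even though no link observes it. The cost of coordination under a general joint law is bounded by its dual total correlation.

The protocol keeps a public vector of reserve prices. Each link dithers its QoS, lists the few blocks that are best at these prices, and bids only on those. After a short auction, one random link and one random block report whether they were left out. These reports drive an online learner for the reserve prices. Our main technical result converts the regret of this learner into a bound on the number of unassigned links.

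Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:protocol} describes the protocol, and Section~\ref{sec:analysis} states and proves the main theorem. Section~\ref{sec:lower} proves the converse. Section~\ref{sec:practice} discusses limitations, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}
\label{sec:related}

\subsection{Allocation by Carrier Sensing}
Opportunistic carrier sensing~\cite{ZT} maps local channel quality to a back-off time. It yields a stable matching in one contention window~\cite{LZY}. Greedy schemes of this kind are asymptotically optimal for i.i.d.\ Rayleigh channels~\cite{NL}, but can lose a constant fraction of the optimum on heterogeneous ones. Naparstek and Leshem~\cite{NL} adapted the auction algorithm~\cite{Bert,DGS} so that each link stores only its own bids. Their auction is the coordination step of the bandit protocols in~\cite{ZBLN,BWL}, and a truncated version is a subroutine here. To our knowledge, earlier near-optimality guarantees for general heterogeneous channels need a number of iterations at least linear in $N$.

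\subsection{Communication Complexity of Matching}
With a shared blackboard, a near-maximum matching can be found in few rounds~\cite{DNO,ALT}, and an exact one with nearly linear total communication~\cite{BBEMN}. Each agent may then read on the order of $N$ bits, whereas a sensing round delivers one bit to a link. Huang \emph{et al.}~\cite{HRVZ} proved that approximate matching needs $\Omega(N^2)$ bits of point-to-point communication when each site holds one vertex. Our converse uses their idea of hiding a set-disjointness instance in each neighborhood. Two-party communication under inputs of bounded mutual information was studied in~\cite{BGK}.

\subsection{Short Lists and Learned Prices}
The closest work is by Ahmadian, Cohen and Roghani~\cite{ACR}. They consider unweighted matching with \emph{independent} requests whose distributions are known or can be simulated. They show that $O(\eps^{-2})$ locally chosen edges per request let a central coordinator recover a $1-\eps$ fraction of the expected optimum. In that setting their list size is better than ours, and their error is multiplicative. They build on an alternating-path stability argument and vertex offsets due to Behnezhad~\cite{Beh}. We use the same stability principle in Lemma~\ref{lem:local}. Lists chosen without interaction cannot handle general dependence~\cite{DNO}.

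Predicted dual prices, and portfolios of them, speed up centralized matching algorithms~\cite{DILMV1,DILMV2,SB}. Those guarantees depend on the distance from a prediction to an optimal dual solution. Our reserve prices need not be close to optimal prices, which fluctuate with the fading.

We also use Austin's decomposition of measures with small dual total correlation~\cite{Aus}, standard online learners~\cite{CBL,Zin}, and the idea of competing with a small recurring pool of experts~\cite{BW}. Memoryless perturbations have been used for other purposes in~\cite{KV,MPX}.

\subsection{Contribution and Novelty}
\begin{enumerate}
\item We bound the overhead of near-optimal allocation for \emph{every} joint fading law, in terms of its dual total correlation. For hidden environments and for drifting laws, we give explicit bounds that include the cost of learning (Theorem~\ref{thm:main}).
\item We reduce distributed assignment to online linear optimization with $O(\ln N)$ bits of public feedback per step (Lemma~\ref{lem:trial}). The reduction holds for every QoS matrix. It lets the network use the best of many candidate price vectors at a cost logarithmic in their number.
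\item We show that each term in the overhead is necessary in the worst case, up to polylogarithmic factors (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{System Model}
\label{sec:model}

\subsection{Network and Benchmark}
There are $K$ channels, $M$ time slots per frame, and $N=KM\ge2$ synchronized links in one collision domain. Both the links and the time-frequency blocks are numbered $1,\dots,N$. Each link knows its number, and the links share a random seed.

Time is divided into epochs $t=1,\dots,T$. In epoch $t$, the channels are described by a matrix $Q_t=[q_{n,a}]$, where $q_{n,a}$ is the QoS of link $n$ when it is alone on block $a$. The entries lie in a finite subset of $[0,1]$, whose size plays no role. At the start of the epoch, link $n$ learns its own row and nothing else. The channel process is independent of the protocol's random choices. It may be arbitrarily dependent across epochs.

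Each epoch has a coordination phase of $L$ \emph{sensing rounds}, followed by an exploitation phase. A sensing round consists of one mini-slot on each block. Every link may choose one block and either send a burst on it or listen to it. A listener learns only whether the block is busy. In the exploitation phase, every link transmits on at most one block. It earns $q_{n,a}$ if it is alone there and $0$ otherwise, and it may learn which of the two occurred. Thus $L$ is the overhead in mini-slots per block.

An \emph{allocation} $\cM$ is a partial matching of links to blocks. Write $\cF(\cM)$ for its unassigned links and $\cE(\cM)$ for its empty blocks. These two sets have the same size. For a nonnegative matrix $X$, let
\[
X(\cM)=\sum_{(n,a)\in\cM}x_{n,a},\qquad W(X)=\max_{\cM}X(\cM).
\]
If the links earn $U_t$ in total in epoch $t$, the \emph{loss} is
\begin{equation}
\Loss_T=\frac{1}{NT}\sum_{t=1}^T\Ep\left[W(Q_t)-U_t\right].
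\end{equation}
This benchmark is the Hungarian algorithm run on the true CSI in every epoch. It is at least as large as the value of the best fixed allocation.

\subsection{Measures of Dependence}
For a generic matrix $Q$, we write $Q_n$ for its $n$-th row and $Q_{-n}$ for the other rows. Entropies are in nats.

\begin{definition}
The law of $Q$ is \emph{$g$-local} if there are finitely many independent random seeds such that each row is a function of at most $g$ seeds and each seed enters at most $g$ rows.
\end{definition}
A law is $1$-local exactly when the links are independent. The rows may have different laws, and the entries of a row may be arbitrarily dependent. Larger $g$ models shadowing or interference shared by a few neighbors.

\begin{definition}
The channel process has a \emph{hidden environment} with $m$ states if there are random variables $Z_t\in\{1,\dots,m\}$ and laws $P_1,\dots,P_m$ such that $Q_t$ has law $P_z$ given $Z_t=z$. Its entropy is $\bar H=H(Z_{t^*})\le\ln m$, where $t^*$ is a uniformly random epoch.
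\end{definition}
For example, $Z_t$ may specify which external interferers are active and on which bands. No link observes $Z_t$.

\begin{definition}[\cite{Han}]
The \emph{dual total correlation} of $Q\sim\mu$ is
\[
\DTC(\mu)=H(Q)-\sum_{n=1}^N H(Q_n\mid Q_{-n}).
\]
\end{definition}
This is the entropy that remains after each link's private part is removed. If the rows are independent given some $Z$, then $H(Q_n|Q_{-n})\ge H(Q_n|Z)$, and so
\begin{equation}
\label{eq:dtcmix}
\DTC(\mu)\le H(Q)-H(Q\mid Z)\le H(Z).
\end{equation}

Finally, let $\dist(Q,Q')=\sum_n\|Q_n-Q'_n\|_\infty$. For two laws, $\dist$ denotes the minimum of $\Ep\,\dist(Q,Q')$ over couplings. If $Q_t$ has law $\mu_t$, the \emph{drift} is
\[
S=\sum_{t<T}\dist(\mu_t,\mu_{t+1}).
\]
Redrawing the fading from the same law adds nothing to $S$. For independent links, replacing one link's law adds at most $1$. This includes a link becoming idle or active.

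\section{Protocol Structure for Allocation with Learned Reserve Prices}
\label{sec:protocol}
The protocol takes an accuracy $0<\eps\le1/2$, an integer $g\ge1$ and a budget $h\ge0$. Set
\begin{equation}
\label{eq:params}
\begin{aligned}
\eta&=\frac{\eps}{\ln(N/\eps)}, & \gamma&=\frac{1}{\lceil 1/(\eps\eta)\rceil},\\
R&=\left\lceil 32g^2\gamma^{-4}(1+\ln N)\right\rceil, & I_{\max}&=16R\gamma^{-2},\\
J&=\left\lceil(1+h)\gamma^{-6}\right\rceil.
\end{aligned}
\end{equation}
Then $\eps\eta/2\le\gamma\le\eps\eta\le\eps^2\le1/4$. Each coordination phase consists of $J$ \emph{trials}, as shown in Algorithm~\ref{alg:main}.

The description assumes $R<N$. If $R\ge N$, the links instead run the auction of Section~\ref{sec:auction} once per epoch, with all blocks listed and $v_{n,a}=q_{n,a}$.

\begin{algorithm}[t]
\caption{Allocation with learned reserve prices}
\label{alg:main}
\begin{algorithmic}[1]
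\For{epoch $t=1,\dots,T$}
 \For{trial $j=1,\dots,J$}
  \State All links compute the learner's vector $r$.
  \State Each link dithers its row and lists $R$ blocks.
  \State Run $I_{\max}$ auction iterations to obtain $\cM_{t,j}$.
  \State Announce the feedback $\phi_{t,j}$ and update the learner.
 \EndFor
 \State Draw a common uniform $j$ and transmit using $\cM_{t,j}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Dithering and Short Lists}
A trial starts with a public vector $r\in[0,2]^N$ of reserve prices. Link $n$ draws fresh independent exponential variables $\xi_{n,a}$ of mean $\eta$, and sets
\begin{equation}
\label{eq:dither}
x_{n,a}=q_{n,a}+(\xi_{n,a}\bmod\eps)\in[0,2).
\end{equation}
Let $X=[x_{n,a}]$. The \emph{score} of block $a$ is $x_{n,a}-r_a$. The list $\cL_n$ holds the $R$ blocks of highest score, and $\theta_n$ denotes the $(R+1)$-th highest score. Define
\begin{equation}
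\label{eq:v}
v_{n,a}=x_{n,a}-r_a-\theta_n.
\end{equation}
Thus $0\le v_{n,a}\le4$ on the list, and $v_{n,a}\le0$ off it.

\subsection{Truncated Distributed Auction}
\label{sec:auction}
At the start of a trial, all links are unassigned and all private bids $b_{n,a}$ are zero. An unassigned link is \emph{active} if $v_{n,a}>b_{n,a}$ for some $a\in\cL_n$. In each iteration, every active link picks $a\in\cL_n$ maximizing $v_{n,a}-b_{n,a}$, raises $b_{n,a}$ by $\gamma$, and contends for $a$. Every assigned link contends for its own block with its bid unchanged. On each block, the contender with the lexicographically largest key $(b_{n,a}/\gamma,n)$ becomes the holder. The other contenders become unassigned.

Winners are found by binary countdown, in parallel on all blocks. The bits of the key are processed from the most significant one. A remaining contender sends a burst if its bit is $1$. Otherwise it listens, and withdraws if the block is busy. Exactly the largest key survives, so an iteration takes $O(\ln(N/\gamma))$ sensing rounds.

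\subsection{Feedback and Learning}
Let $\cF$ and $\cE$ be the unassigned links and empty blocks after the auction. The links draw a common uniform $i\in\{1,\dots,N\}$ and tune to block $1$. Link $i$ announces whether it is assigned, together with a uniformly random $a^+\in\cL_i$. Then the holder of block $i$, if there is one, sends a burst. After $O(\ln N)$ rounds, all links know
\begin{equation}
\label{eq:phi}
\phi=\mathbf 1\{i\in\cF\}\,e_{a^+}-\mathbf 1\{i\in\cE\}\,e_i,
\end{equation}
where $e_a$ is a unit vector. Every link runs the same deterministic learner, which treats $\ip{\phi}{r}$ as its gain. We use two learners.

\subsubsection{Gradient learner} Start from $r=0$. After each trial, replace $r$ by $r+\gamma\phi$, clipped to $[0,2]^N$. This raises the price of a block wanted by an unassigned link and lowers the price of an empty block.

\subsubsection{Exponential-weights learner} Let $\Gamma=\{0,\gamma,\dots,2\}^N$, so that $\ln|\Gamma|\le2N/\gamma$. Let $\pi$ be a prior on sequences $\boldsymbol\rho=(\rho_1,\dots,\rho_T)$ in $\Gamma$. In trial $(t,j)$, the learner $\mathrm{EW}(\pi)$ outputs the mean of $\rho_t$ under weights proportional to
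\[
\pi(\boldsymbol\rho)\exp\Big(\gamma\sum_{(t',j')\text{ before }(t,j)}\ip{\phi_{t',j'}}{\rho_{t'}}\Big).
\]
The \emph{universal prior} $\pi^\circ$ is defined as follows. Draw an infinite dictionary of independent uniform elements of $\Gamma$. Then, independently for each $t$, let $\rho_t$ be its $k$-th entry with probability $1/(k(k+1))$. The resulting learner does not need to know $T$.

\section{Loss Analysis of the Allocation Mechanism}
\label{sec:analysis}

\begin{theorem}[Main Theorem]
\label{thm:main}
In the model of Section~\ref{sec:model}, Algorithm~\ref{alg:main} never causes a collision in an exploitation phase. It uses
\begin{equation}
\label{eq:L}
L=O\!\left((1+h)\,g^2\,\eps^{-24}\ln^{14}(N/\eps)\right)
\end{equation}
sensing rounds in every epoch. It satisfies $\Loss_T\le150\eps$ in each of the following cases.
\begin{enumerate}
\item[(a)] \emph{Unknown environment.} The process has a hidden environment with $m$ states, $g$-local laws $P_z$ and entropy $\bar H$, where $\bar H+mN/T\le h$. The learner is $\mathrm{EW}(\pi^\circ)$.
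\item[(b)] \emph{Arbitrary dependence.} Every $Q_t$ has the same law $\mu$, and $\DTC(\mu)\le h$. Either the learner is $\mathrm{EW}(\pi^\mu)$, for a suitable prior $\pi^\mu$ depending on $\mu$, and $T$ is arbitrary; or the learner is $\mathrm{EW}(\pi^\circ)$ and $T\ge N\exp(2(1+h)\gamma^{-4})$.
\item[(c)] \emph{Unknown drifting laws.} Every $Q_t$ has a $g$-local law, and $(N+S)/T\le h$. The learner is the gradient learner.
\end{enumerate}
Except through $\pi^\mu$, the protocol depends only on $N,\eps,g,h$.
\end{theorem}

In case (b) one may take $g=1$. Case (c) with $h=1$ shows that independent links with fixed unknown laws need only polylogarithmic overhead once $T\ge N$. Case (c) with $h=N$ covers every channel process. Indeed, after conditioning on the matrices, their laws are point masses and $S\le N(T-1)$.

The proof has three parts. First we bound the loss of a trial by the learner's regret against any vector $\rho$, plus a quantity that we call the defect of $\rho$. Next we show that a few vectors of small defect serve an entire fading law. Finally we bound the regret against these vectors.

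\subsection{Loss Incurred in the Auction}
\begin{lemma}
\label{lem:auction}
Suppose that the lists have size at most $R$, that $0\le v_{n,a}\le4$ on the lists, and that $v_{n,a}\le0$ off them. The allocation $\cM$ after $I_{\max}$ iterations satisfies, for every allocation $\cM^*$,
\[
\sum_{(n,a)\in\cM}v_{n,a}\ \ge\sum_{(n,a)\in\cM^*}v_{n,a}-2\gamma N.
\]
\end{lemma}
\begin{IEEEproof}
We follow the usual complementary-slackness argument~\cite{Bert,NL}. Let $p_a$ be the bid of the holder of $a$, or $0$ if $a$ is empty. A block that has been contended stays held, and $p_a$ never decreases. Hence $b_{n,a}\le p_a$ after every iteration. Put
\[
u_n=\max\Big\{0,\ \max_{a\in\cL_n}(v_{n,a}-b_{n,a})\Big\}.
\]
Then $u_n+p_a\ge v_{n,a}$ for all $n,a$. If $n$ holds $a$, its last increment was on $a$, which was then its best block. So $v_{n,a}-p_a\ge u_n-\gamma$. An unassigned link has $u_n\le4$ if it is active and $u_n=0$ otherwise. With $A$ active links at the end,
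\[
\sum_{\cM^*}v_{n,a}\le\sum_nu_n+\sum_ap_a\le\sum_{\cM}v_{n,a}+\gamma N+4A.
\]
The number of holders never decreases, and an unassigned link that is not active stays so. Hence the number of active links never increases, and at least $AI_{\max}$ increments were made. Each link makes at most $4R/\gamma$ increments. Therefore $A\le4RN/(\gamma I_{\max})=\gamma N/4$.
\end{IEEEproof}

If $R\ge N$, Lemma~\ref{lem:auction} gives a loss of at most $2\gamma$ for any process, within the overhead~\eqref{eq:L}. We assume $R<N$ from now on.

\subsection{Loss Incurred in One Trial}
The links left unassigned are those that exhausted their lists, apart from a few that are still active. The purpose of the exponential dither is to give each of them a margin of about $\eta$ between its list and its cutoff $\theta_n$. Let $y_n$ be the uniform probability vector on $\cL_n$, and define the \emph{margin}
\[
o_n=\ip{y_n}{X_n-r}-\theta_n\ \ge0.
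\]

\begin{lemma}
\label{lem:margin}
For every fixed $Q$ and $r$, we have $\Ep(\eta-o_n)_+\le2\eps\eta$.
\end{lemma}
\begin{IEEEproof}
First omit the reduction modulo $\eps$ in~\eqref{eq:dither}. Fix a set $A$ of $R$ blocks, and condition on the dithers outside $A$. Let $\theta$ be the highest score outside $A$. The event $\cL_n=A$ says that $q_{n,a}-r_a+\xi_{n,a}>\theta$ for each $a\in A$, which is a product event. Given this event, memorylessness shows that the $v_{n,a}$, $a\in A$, are independent. Each equals $(q_{n,a}-r_a-\theta)_+$ plus an exponential variable of mean $\eta$.

So $o_n$ dominates the average of $R$ independent exponentials. This average has mean $\eta$ and standard deviation $\eta/\sqrt R$. Thus $\Ep(\eta-o_n)_+\le\eta/\sqrt R\le\eps\eta$. The reduction modulo $\eps$ alters row $n$ with probability at most $Ne^{-\eps/\eta}=\eps$, which adds at most $\eps\eta$.
\end{IEEEproof}

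For $\rho\in[0,2]^N$, let $s_n(\rho)$ be the average of the $R$ largest numbers among $x_{n,a}-\rho_a$, $1\le a\le N$. Define
\[
V(X,\rho)=\max_{\cM}\Big\{X(\cM)+\!\!\sum_{n\in\cF(\cM)}\!\!s_n(\rho)+\!\!\sum_{a\in\cE(\cM)}\!\!\rho_a\Big\}.
\]
This is the optimal value when an unassigned link may collect $s_n(\rho)$ and an empty block may collect $\rho_a$. The \emph{defect} of $\rho$ at $Q$ is
\begin{equation}
\delta(Q,\rho)=\frac1N\,\Ep\left[V(X,\rho)-W(X)\right],
\end{equation}
where the expectation is over the dithers only.

A perfect matching attains $W(X)$, and $V\le4N$. Hence $0\le\delta\le4$. Each row enters the expression in braces through one entry or through $s_n$. Using the same dithers for two matrices therefore gives
\begin{equation}
\label{eq:lip}
|\delta(Q,\rho)-\delta(Q',\rho)|\le\frac2N\,\dist(Q,Q').
\end{equation}

The next lemma is the core of the analysis. The vector $\rho$ appears only in the bound and is not known to the protocol.

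\begin{lemma}
\label{lem:trial}
Fix $Q$ and $r,\rho\in[0,2]^N$. A trial with reserve prices $r$ produces $\cM$ and $\phi$ such that
\[
\frac{\Ep[W(Q)-Q(\cM)]}{N}\le18\eps+\frac4\eta\Big(\Ep\ip{\phi}{\rho-r}+\delta(Q,\rho)\Big).
\]
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:auction} to a perfect matching $\cM^*$ that is optimal for $X$, and add $\sum_n\theta_n+\sum_ar_a$ to both sides. By~\eqref{eq:v},
\begin{equation}
\label{eq:run}
W(X)-2\gamma N\le X(\cM)+\sum_{n\in\cF}\theta_n+\sum_{a\in\cE}r_a.
\end{equation}
We have $\theta_n,r_a\le2$ and $|\cE|=|\cF|$. Also $W(Q)\le W(X)$ and $Q(\cM)\ge X(\cM)-\eps N$. Therefore
\begin{equation}
\label{eq:lossF}
W(Q)-Q(\cM)\le(\eps+2\gamma)N+4|\cF|.
\end{equation}

It remains to bound $|\cF|$. Since $y_n$ averages over $R$ blocks, $s_n(\rho)\ge\ip{y_n}{X_n-\rho}$. Using $\cM$ in the definition of $V$ gives
\begin{equation}
\label{eq:comp}
V(X,\rho)\ge X(\cM)+\sum_{n\in\cF}\ip{y_n}{X_n-\rho}+\sum_{a\in\cE}\rho_a.
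\end{equation}
Substitute $\theta_n=\ip{y_n}{X_n-r}-o_n$ in~\eqref{eq:run} and subtract~\eqref{eq:comp}. The term $X(\cM)$ and the rows $X_n$ cancel. With $G=\sum_{n\in\cF}y_n-\sum_{a\in\cE}e_a$, we obtain
\begin{equation}
\label{eq:key}
\sum_{n\in\cF}o_n\le\ip{G}{\rho-r}+V(X,\rho)-W(X)+2\gamma N.
\end{equation}
By~\eqref{eq:phi}, the conditional mean of $\phi$ given the dithers is $G/N$. Moreover, for every outcome,
\[
\eta|\cF|\le\sum_{n\in\cF}o_n+\sum_{n=1}^N(\eta-o_n)_+.
\]
Taking expectations and using~\eqref{eq:key} and Lemma~\ref{lem:margin},
\[
\frac{\eta\,\Ep|\cF|}{N}\le\Ep\ip{\phi}{\rho-r}+\delta(Q,\rho)+2\gamma+2\eps\eta.
\]
Insert this in~\eqref{eq:lossF}, and use $\gamma\le\eps\eta$ and $2\gamma\le\eps$.
\end{IEEEproof}

\subsection{Existence of Good Reserve Prices}
Under a local law, one vector has small expected defect, although the optimal allocation changes from draw to draw.

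\begin{lemma}
\label{lem:local}
For every $g$-local law $\mu$, there is $\rho\in\Gamma$ with $\Ep_{Q\sim\mu}\,\delta(Q,\rho)\le6\gamma$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:local}.
\end{IEEEproof}

A general law needs a dictionary of vectors, whose size is controlled by the dual total correlation.

\begin{lemma}
\label{lem:dtc}
For every law $\mu$ with $\DTC(\mu)\le D$, there is a set $\cP\subseteq\Gamma$ such that
\[
\ln|\cP|\le2(1+D)\gamma^{-4},\qquad
\Ep_{Q\sim\mu}\min_{\rho\in\cP}\delta(Q,\rho)\le26\gamma.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:dtc}.
\end{IEEEproof}

\subsection{Regret Accumulated by the Learner}
Let $r_{t,j}$ be the reserve prices in trial $(t,j)$. For a sequence $\boldsymbol\rho$ in $\Gamma$, define
\[
\Reg(\boldsymbol\rho)=\frac1{JT}\sum_{t,j}\ip{\phi_{t,j}}{\rho_t-r_{t,j}}.
\]
The following bounds are standard~\cite{CBL,Zin}.

\begin{lemma}
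\label{lem:regret}
For every feedback sequence, $\mathrm{EW}(\pi)$ satisfies
\begin{equation}
\label{eq:ew}
\Reg(\boldsymbol\rho)\le\frac{\ln(1/\pi(\boldsymbol\rho))}{\gamma JT}+2\gamma.
\end{equation}
If $\boldsymbol\rho$ consists of $B$ constant intervals, the gradient learner satisfies
\begin{equation}
\label{eq:gd}
\Reg(\boldsymbol\rho)\le\frac{2NB}{\gamma JT}+\gamma.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The gains $\ip{\phi}{\rho_t}$ lie in $[-2,2]$. By Hoeffding's lemma, the logarithm of the total weight grows by at most $\gamma\ip{\phi}{r}+2\gamma^2$ in each trial. The total weight starts at $1$ and ends no smaller than the weight of $\boldsymbol\rho$. This gives~\eqref{eq:ew}.

Since $\|\phi\|_2^2\le2$, a gradient step from $r$ to $r'$ satisfies
\[
\|r'-\rho\|_2^2\le\|r-\rho\|_2^2-2\gamma\ip{\phi}{\rho-r}+2\gamma^2.
\]
Summing over each interval and using $\|r-\rho\|_2^2\le4N$ gives~\eqref{eq:gd}.
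\end{IEEEproof}

\subsection{Proof of the Main Theorem}
Each trial yields a matching, so there are no collisions. An epoch uses $O(JI_{\max}\ln(N/\gamma))$ rounds. Since $1/\gamma\le2\eps^{-2}\ln(N/\eps)$, this is~\eqref{eq:L}.

Let $\boldsymbol\rho$ be any sequence in $\Gamma$ determined by the channel process, including its hidden states. Condition on that process and on all earlier trials. Then $Q_t$, $\rho_t$ and $r_{t,j}$ are fixed and the dithers are fresh, so Lemma~\ref{lem:trial} applies. The links transmit according to a uniformly chosen trial. Averaging therefore gives
\begin{equation}
\label{eq:master}
\Loss_T\le18\eps+\frac4\eta\left(\Ep\,\Reg(\boldsymbol\rho)+\bar\delta\right),
\end{equation}
where $\bar\delta=T^{-1}\sum_t\Ep\,\delta(Q_t,\rho_t)$. In each case we find $\boldsymbol\rho$ with $\bar\delta\le26\gamma$ and $\Ep\,\Reg(\boldsymbol\rho)\le7\gamma$. As $\gamma\le\eps\eta$, \eqref{eq:master} then gives $\Loss_T\le18\eps+132\eps$.

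We use one property of the universal prior. Suppose that $\rho_t=\rho(k_t)$ for vectors $\rho(1),\dots,\rho(m)\in\Gamma$ and indices $k_t\le m$. The dictionary starts with these vectors with probability $|\Gamma|^{-m}$. Hence
\begin{equation}
\label{eq:code}
\ln\frac1{\pi^\circ(\boldsymbol\rho)}\le\frac{2mN}{\gamma}+\sum_{t=1}^T(1+2\ln k_t).
\end{equation}

\emph{Case (a).} Let $\rho(z)$ be given by Lemma~\ref{lem:local} for $P_z$, and take $\rho_t=\rho(Z_t)$. Then $\bar\delta\le6\gamma$. Number the states in decreasing order of $\Pr(Z_{t^*}=z)$. Then $z\le1/\Pr(Z_{t^*}=z)$, and so $\Ep\ln Z_{t^*}\le\bar H$. By~\eqref{eq:code},
\[
\Ep\ln\frac1{\pi^\circ(\boldsymbol\rho)}\le\frac{2mN}\gamma+T(1+2\bar H)\le\frac{2T(1+h)}{\gamma}.
\]
Now~\eqref{eq:ew} gives $\Ep\,\Reg(\boldsymbol\rho)\le3\gamma$.

\emph{Case (b).} Take $\cP$ from Lemma~\ref{lem:dtc} with $D=h$, and let $\rho_t$ minimize $\delta(Q_t,\cdot)$ over $\cP$. Then $\bar\delta\le26\gamma$. Let $\pi^\mu$ make the $\rho_t$ independent and uniform on $\cP$. Then $\ln(1/\pi^\mu(\boldsymbol\rho))\le2T(1+h)\gamma^{-4}$, and~\eqref{eq:ew} gives $\Reg(\boldsymbol\rho)\le4\gamma$.

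For $\pi^\circ$, the hypothesis implies $T\ge N|\cP|$. So~\eqref{eq:code} with $m=|\cP|$ gives
\[
\ln\frac1{\pi^\circ(\boldsymbol\rho)}\le T\Big(\frac2\gamma+1+2\ln|\cP|\Big)\le5T(1+h)\gamma^{-4}.
\]
Hence $\Reg(\boldsymbol\rho)\le7\gamma$.

\emph{Case (c).} Split the epochs into intervals. A new interval starts when $\mu_t$ is at distance more than $\gamma N$ from the first law of the current interval. By the triangle inequality, there are $B\le1+S/(\gamma N)$ intervals. On each one, use the vector given by Lemma~\ref{lem:local} for its first law. By~\eqref{eq:lip}, $\bar\delta\le8\gamma$. By~\eqref{eq:gd},
\[
\Reg(\boldsymbol\rho)\le\frac{2(N+S)}{\gamma^2JT}+\gamma\le2\gamma.
\]
This completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Lower Bound on the Coordination Overhead}
\label{sec:lower}
The converse applies to all protocols in the model of Section~\ref{sec:model}, with unlimited local computation.

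\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all integers $1\le\ell\le N/3$, there is a law $\mu_\ell$ on $\{0,1\}$-valued matrices that is a mixture of at most $8^\ell$ laws with independent rows. Split the epochs into segments of length at most $\tau$. On each segment, let $Q_t$ equal one matrix, drawn independently from $\mu_\ell$. Every protocol with $\Loss_T\le1/20$, even one that knows this process, satisfies
\[
\tau(L+1)\ln N\ge c\ell.
\]
\end{theorem}

With $\tau=1$, both $\bar H$ and $\DTC(\mu_\ell)$ are at most $3\ell\ln2$, by~\eqref{eq:dtcmix}. So the linear dependence on either quantity is necessary up to logarithms, for every $T$.

Next take $\ell=\lfloor N/3\rfloor$ and $m\le T$ segments of length at most $\lceil T/m\rceil$. Each realization is then a deterministic process with at most $m$ states and $N+S\le mN$. A protocol with loss at most $1/20$ on all these processes has $L+1=\Omega(mN/(T\ln N))$. So the learning terms in cases (a) and (c) are necessary as well.

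\begin{IEEEproof}
Let $s=\lfloor N/(3\ell)\rfloor$ and $N'=3\ell s\ge N/2$. We use $N'$ links and $N'$ blocks, and set all other entries to zero. Split the blocks into $3\ell$ groups of size $s$. The hidden state is a uniformly random set $Y$ of $\ell$ groups.

There are $2N'/3$ \emph{incumbent} links, with QoS $1$ exactly on the groups outside $Y$. The other $N'/3$ links are \emph{searchers}. Given $Y$, each searcher $n$ independently draws a uniformly random set $A_n$ of $\ell$ groups with $|A_n\cap Y|=1$. It has QoS $1$ exactly on the groups in $A_n$. This defines $\mu_\ell$.

The incumbents can fill all the blocks outside $Y$. Let each searcher pick a uniformly random block in the group $A_n\cap Y$. These picks are independent and uniform over $N'/3$ blocks, and so
\[
\Ep\,W(Q)\ge\frac{2N'}3+\Big(1-\frac1e\Big)\frac{N'}3.
\]
Say that searcher $n$ \emph{succeeds} if it transmits in the group $A_n\cap Y$. A protocol earns at most $2N'/3$ plus the number of successes. In some epoch $t$, its expected total loss is at most $N/20\le N'/10$. In that epoch, some searcher $n$ succeeds with probability at least $1-1/e-3/10>0.33$.

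We use the following theorem of Razborov~\cite{Raz}. Alice and Bob hold subsets of $\{1,\dots,\ell\}$ with at most one common element. Deciding whether the subsets intersect, with error at most $1/3$ and public randomness, takes $\Omega(\ell)$ bits of communication.

Given such an instance, Alice pads her set to size $\ell$ from $\{\ell+1,\dots,2\ell\}$. Bob pads his from $\{2\ell+1,\dots,3\ell\}$. They apply a public random permutation of the $3\ell$ groups, and call the results $A_n$ and $Y$. If the original sets intersect, this pair has the law prescribed by $\mu_\ell$.

They now simulate the segment containing $t$, up to epoch $t$. Public randomness supplies all earlier segments and all the coins of the protocol. Alice plays link $n$. Bob plays all the other links, whose rows he can sample from $Y$. In each sensing round and each exploitation phase, Alice sends her action and Bob returns her one-bit observation. This costs $O(\tau(L+1)\ln N)$ bits.

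They accept if link $n$ transmits, in epoch $t$, in a group belonging to both $A_n$ and $Y$. Checking this takes two more bits. They never accept disjoint sets, and they accept intersecting sets with probability at least $0.33$. Four repetitions reduce the error below $1/3$, and the claim follows.
\end{IEEEproof}

\section{Design Considerations and Limitations}
\label{sec:practice}
Every epoch has the same length and structure, as advocated in~\cite{BWL}. There is no separate training phase, and the links never exchange QoS tables. With the gradient learner, a link stores $O(N)$ numbers and changes at most two prices per trial, so the protocol runs in polynomial time.

Four limitations should be noted. First, we have no efficient implementation of $\mathrm{EW}(\pi^\circ)$, and the construction of $\pi^\mu$ is existential. Cases (a) and (b) are bounds on sensing overhead only. For an unknown law, case (b) also needs a horizon exponential in $(1+h)\gamma^{-4}$.

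Second, we do not count the cost of acquiring local CSI, which the exploration phase of~\cite{BWL} does address. If the links have estimates with entrywise error at most $\beta$, Theorem~\ref{thm:main} can be applied to the process of estimates. The true loss then grows by at most $2\beta$.

Third, the guarantee is additive and approximate. If the optimum averages $w$ per link, the efficiency of the exploitation phases is at least $1-150\eps/w$. The converse is a worst-case statement, and a particular law may need far fewer rounds than its entropy suggests.

Fourth, the exponents in~\eqref{eq:L} are not optimized. The result is asymptotic and gives no useful numerical bound at the network sizes simulated in~\cite{BWL}.

\section{Conclusion}
\label{sec:conclusion}
We determined, up to polylogarithmic factors, the worst-case sensing overhead of staying within a small constant loss per link of the instantaneous optimum, when each link knows its own channels. The overhead is the entropy shared by the links, together with the amortized cost of learning their laws. It is achieved by dithered short lists, a truncated auction, and reserve prices learned from one short report per trial. The main open problems are an efficient learner for unknown recurring environments and the optimal dependence on $\eps$.

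\appendices
\section{Proof of Lemma~\ref{lem:local}}
\label{app:local}
We choose prices at which every block is sometimes empty. We then show that a link is likely to find an empty block near the top of its ranking. All probabilities below are over $Q\sim\mu$ and the dithers.

\emph{Step 1: choice of prices.} For $\sigma\in[0,2]^N$, let
\[
\Phi(X,\sigma)=\max_{\cM}\Big\{X(\cM)+\sum_{a\in\cE(\cM)}\sigma_a\Big\}.
\]
The dithers have a joint density and are independent of $Q$. So for each fixed $\sigma$, the maximizer is almost surely unique. Let $z_a$ indicate that it leaves block $a$ empty. By dominated convergence, $\partial\,\Ep\Phi/\partial\sigma_a=\Ep z_a$.

Fix $\sigma$ minimizing $\Ep\Phi(X,\sigma)-\gamma\sum_a\sigma_a$ over $[0,2]^N$. If $\sigma_a<2$, first-order optimality gives $\Ep z_a\ge\gamma$. If $\sigma_a=2$, then $z_a=1$, because all entries of $X$ are below $2$. Comparing with the zero vector, we conclude that
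\begin{equation}
\label{eq:sigma}
\Ep z_a\ge\gamma\ \ \forall a,\qquad \Ep\Phi(X,\sigma)\le\Ep W(X)+2\gamma N.
\end{equation}

\emph{Step 2: stability.} Suppose that two matrices differ only in row $n$ and have unique maximizers $\cM$ and $\cM'$. The symmetric difference of these matchings consists of alternating paths and cycles. A component that avoids $n$ can be switched in either matching, and the two changes in value sum to zero. This contradicts uniqueness. So there is at most one component, and only its endpoints can change status. Hence $z=(z_a)_a$ changes in at most two coordinates.

We apply this to several rows by replacing them one at a time. In each intermediate matrix the dithers are still independent of the QoS values, so its maximizer is almost surely unique. Thus changing $k$ rows changes at most $2k$ coordinates of $z$.

\emph{Step 3: variance.} Regard each link's dither vector as one more seed. Seed $i$ enters $g_i\le g$ rows, and $\sum_ig_i\le2gN$. Let $z^{(i)}$ be the vector $z$ after seed $i$ is resampled, and put
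\[
\Inf_a=\sum_i\Ep|z_a-z_a^{(i)}|.
\]
By Step~2, $\|z-z^{(i)}\|_1\le2g_i$, and so $\sum_a\Inf_a\le4gN$. Call $a$ \emph{volatile} if $\Inf_a>4g/\gamma$. At most $\gamma N$ blocks are volatile.

Let $A$ be a fixed set of $k$ non-volatile blocks, and write $z(A)=\sum_{a\in A}z_a$. Then $\Ep z(A)\ge\gamma k$. The Efron--Stein inequality~\cite{BLM} gives
\begin{align}
\mathrm{Var}\,z(A)&\le\frac12\sum_i\Ep\big(z(A)-z^{(i)}(A)\big)^2\nonumber\\
&\le g\sum_{a\in A}\Inf_a\le\frac{4g^2k}{\gamma}.\label{eq:var}
\end{align}

\emph{Step 4: an open block appears early.} Set $\rho_a=2$ for volatile $a$, and $\rho_a=\sigma_a$ otherwise. Call a block \emph{open} if it is volatile or has $z_a=1$. Rank the blocks by decreasing $x_{n,a}-\rho_a$. Let $\kappa_n$ be the number of blocks before the first open one, with $\kappa_n=N$ if none is open. We claim that, for $1\le k\le R$,
\begin{equation}
\label{eq:tail}
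\Pr(\kappa_n\ge k)\le\frac{16g^2}{\gamma^3k}.
\end{equation}
This is trivial for $k<4g^2/\gamma$, so assume $k\ge4g^2/\gamma$. Let $A$ be the first $k$ blocks of the ranking. It is determined by the seeds of row $n$. Resample all these seeds, and let $z'$ be the new vector. Then $z'$ is independent of $A$ and has the same law as $z$. At most $g^2$ rows have changed, so $\|z-z'\|_1\le2g^2$.

If $\kappa_n\ge k$, then $A$ has no volatile block and $z(A)=0$. Hence $z'(A)\le2g^2\le\gamma k/2$. Conditionally on $A$, Chebyshev's inequality and~\eqref{eq:var} bound the probability of this event by $(4g^2k/\gamma)/(\gamma k/2)^2$. This proves~\eqref{eq:tail}. Summing over $k\le R<N$,
\begin{equation}
\label{eq:kappa}
\Ep\min\{\kappa_n,R\}\le16g^2\gamma^{-3}(1+\ln N)\le\frac{\gamma R}2.
\end{equation}

\emph{Step 5: the defect.} Apply bipartite matching duality to the weights $x_{n,a}-\sigma_a$. It gives $u_n\ge0$ and $p_a\ge\sigma_a$ such that
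\[
u_n+p_a\ge x_{n,a},\qquad\sum_nu_n+\sum_ap_a=\Phi(X,\sigma).
\]
By complementary slackness, $p_a=\sigma_a$ whenever $z_a=1$.

Every open block satisfies $x_{n,a}-\rho_a\le u_n$. For a volatile block the left side is negative, and for any other open block $\rho_a=p_a$. So all blocks after the first $\kappa_n$ in the ranking satisfy this inequality too. The first $\kappa_n$ blocks exceed $u_n$ by at most $2$. Thus
\[
(s_n(\rho)-u_n)_+\le\frac{2\min\{\kappa_n,R\}}R.
\]
Bounding each matched edge by $u_n+p_a$, we get
\begin{align*}
V(X,\rho)&\le\sum_n\max\{u_n,s_n(\rho)\}+\sum_a\max\{p_a,\rho_a\}\\
&\le\Phi(X,\sigma)+\frac2R\sum_n\min\{\kappa_n,R\}+2\gamma N.
\end{align*}
With~\eqref{eq:sigma} and~\eqref{eq:kappa}, this yields $\Ep\,\delta(Q,\rho)\le5\gamma$. Finally, round $\rho$ down to $\Gamma$. Each $s_n(\rho)$ grows by at most $\gamma$ and no $\rho_a$ grows, so the defect grows by at most $\gamma$.\hfill$\blacksquare$

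\section{Proof of Lemma~\ref{lem:dtc}}
\label{app:dtc}
If $D>\gamma^3N$, take $\cP=\Gamma$. Then $\ln|\cP|\le2N/\gamma\le2D\gamma^{-4}$. A point mass is a $1$-local law, so Lemma~\ref{lem:local} gives $\min_{\rho\in\Gamma}\delta(Q,\rho)\le6\gamma$ for every $Q$. Assume from now on that $D\le\gamma^3N$.

\emph{Step 1: conditioning on a few links.} This step is the decomposition of Austin~\cite[Theorem~A]{Aus}, which we prove in the form needed. For a set $B$ of links, let
\[
\Psi(B)=H(Q_{B^c}\mid Q_B)-\sum_{n\notin B}H(Q_n\mid Q_{-n}).
\]
The chain rule gives $\Psi(B)\ge0$, and $\Psi(\emptyset)\le D$. For $n\notin B$,
\[
\Psi(B)-\Psi(B\cup\{n\})=H(Q_n\mid Q_B)-H(Q_n\mid Q_{-n}).
\]
Start with $B=\emptyset$, and add a link as long as some such decrement exceeds $\gamma^2$. At the end, $|B|\le D/\gamma^2\le\gamma N$. The stopping rule and $\Psi(B)\ge0$ give
\begin{equation}
\label{eq:tc}
\sum_{n\notin B}H(Q_n\mid Q_B)-H(Q_{B^c}\mid Q_B)\le\gamma^2N.
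\end{equation}
Expand $I(Q_B;Q_{B^c})$ by the chain rule, in the order in which the links were added. Each term is at most the corresponding decrement, so
\begin{equation}
\label{eq:mi}
I(Q_B;Q_{B^c})\le D.
\end{equation}

\emph{Step 2: one vector for each conditional law.} Put $Y=Q_B$, and let $Q^\circ$ be $Q$ with the rows in $B$ set to zero. Let $\nu_y$ be the law of $Q^\circ$ given $Y=y$, and let $\nu'_y$ be the product of its row marginals. The left side of~\eqref{eq:tc} equals $\Ep\,\mathrm{KL}(\nu_Y\|\nu'_Y)$.

Marton's inequality~\cite{Mar} states the following. A law $\nu$ and a product law $\nu'$ on $N$ coordinates can be coupled so that the expected number of differing coordinates is at most $\sqrt{N\,\mathrm{KL}(\nu\|\nu')/2}$. By Jensen's inequality, $\Ep\,\dist(\nu_Y,\nu'_Y)\le\gamma N$. Let $\rho(y)$ be given by Lemma~\ref{lem:local} for $\nu'_y$. Then~\eqref{eq:lip} yields
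\[
\Ep\,\delta(Q^\circ,\rho(Y))\le8\gamma.
\]

\emph{Step 3: a small dictionary.} For each value $A$ of $Q^\circ$, define
\begin{align*}
f(A)&=\Ep[\delta(A,\rho(Y))\mid Q^\circ=A],\\
k(A)&=\mathrm{KL}(P_{Y\mid Q^\circ=A}\,\|\,P_Y).
\end{align*}
Then $\Ep f(Q^\circ)\le8\gamma$, and $\Ep k(Q^\circ)\le D$ by~\eqref{eq:mi}. By Markov's inequality, the set $\{y:\delta(A,\rho(y))\le2f(A)\}$ has probability at least $1/2$ given $Q^\circ=A$. Let $\beta(A)$ be its probability under $P_Y$. Data processing gives $k(A)\ge\frac12\ln(1/\beta(A))-\ln2$, that is,
\[
\beta(A)\ge\tfrac14e^{-2k(A)}.
\]
Also, $k(Q^\circ)\le D/\gamma$ except with probability at most $\gamma$.

Draw $m=\lceil4\gamma^{-1}e^{2D/\gamma}\rceil$ independent copies $Y_1,\dots,Y_m$ of $Y$, independently of $Q$. Let $\cP=\{\rho(Y_1),\dots,\rho(Y_m)\}$. If $k(A)\le D/\gamma$, then all the copies miss the set above with probability at most $e^{-1/\gamma}\le\gamma$. Since $\delta\le4$,
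\[
\Ep\min_{\rho\in\cP}\delta(Q^\circ,\rho)\le16\gamma+4\cdot2\gamma=24\gamma.
\]
Some realization of $\cP$ attains this bound. Replacing $Q^\circ$ by $Q$ adds at most $2\gamma$, by~\eqref{eq:lip} and $|B|\le\gamma N$. Finally, $\ln m\le2D/\gamma+\ln(5/\gamma)\le2(1+D)\gamma^{-4}$.\hfill$\blacksquare$

\end{document}
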